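\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Bounds on the growth rate of nearly orthogonal classes over $k$-ary alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many nearly orthogonal vectors over a $k$-letter alphabet can have Natarajan dimension $d$, in the limit where first $d\to\infty$ and then the permitted correlation tends to zero. Linear and random codes give about $k^d$ vectors. We show that the base of the exponential is always below $2k-1$, and that it is at least $2k-2$ when $k$ is a power of two. For the graph dimension the base is exactly $k$. When shattering requires all $k^d$ patterns, it is $(1+o(1))k^2$ as $k\to\infty$.
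\end{abstract}

\section{Introduction and statement of results}

A class of functions cannot be large if its members are far apart and it shatters only small sets. For binary classes this is the content of Haussler's packing bound \cite{H}. Gottlieb, Kontorovich and Mossel \cite{GKM} sharpened that bound for nearly orthogonal classes, and extended the problem to classes $F\subseteq[k]^n$. They measure correlation by
\begin{equation}\label{eq:ip}
\ip fg=1-\frac{k}{k-1}\,\rho(f,g),
\end{equation}
where $\rho$ is the normalized Hamming distance. Thus $\ip fg=0$ when $f$ and $g$ agree on a $1/k$ fraction of the coordinates. The class is \emph{$\gamma$-orthogonal} if $|\ip fg|\le\gamma$ for all distinct $f,g\in F$.

For $k\ge3$ there are several notions of shattering. For $2\le j\le k$, let $d_j(F)$ be the largest $d$ such that the projection of $F$ onto some $d$ coordinates contains a product of $d$ sets of size $j$. Then $d_2$ is the Natarajan dimension \cite{N}, and $d_k$, which asks for all $k^d$ patterns, is the Steele dimension \cite{St,KM}. Let $M_{k,j}(\gamma,d)$ be the supremum of $|F|$ over all $n$ and all $\gamma$-orthogonal $F\subseteq[k]^n$ with $d_j(F)\le d$. We are interested in the growth rates
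\[
b_{k,j}(\gamma)=\limsup_{d\to\infty}M_{k,j}(\gamma,d)^{1/d},
\qquad b_{k,j}=\lim_{\gamma\downarrow0}b_{k,j}(\gamma),
\]
and in the rate $b_{k,G}$ defined in the same way from the graph dimension $d_G\ge d_2$.

The obvious examples do not distinguish between these notions. A linear code over $\FF_k$ with $k^d$ words has $d_j=d$ for every $j$, and random codes also have growth rate $k$. We ask whether these examples are extremal. The answer depends on the dimension used.

For the graph dimension they are extremal. The $k$-ary theorem of \cite{GKM} gives an upper bound with base larger than $2k$, and we show that $b_{k,G}=k$ for every $k$. Our main result (Corollary~\ref{cor:upper} and Theorem~\ref{thm:ratio}) is that for the Natarajan dimension the rate can be almost twice as large, but no larger:
\begin{equation}\label{eq:main}
2k-2\ \le\ b_{k,2}\ <\ 2k-1\qquad\text{when $k$ is a power of two}.
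\end{equation}
The upper bound holds for every $k$. More generally, if $k$ is a power of the prime $p$, then
\[
1+j(k-1)-(p-1)\binom j2\ \le\ b_{k,j}\ \le\ 1+j(k-1).
\]
For the Steele dimension the rate is quadratic. By Corollary~\ref{cor:upper} and Theorem~\ref{thm:steele},
\[
q^2\le b_{k,k}\le(k-1)^2+1\qquad\text{for every prime power }q\le k-2,
\]
so $b_{k,k}=(1+o(1))k^2$ by the prime number theorem. Table~\ref{tab} lists some values. For $k=2$ the dimensions coincide and our bounds meet at $2$, so the binary case shows none of these distinctions.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
$k$&graph&Natarajan&Steele\\\hline
$4$&$4$&$[6,\ 6.24]$&$[7,\ 10]$\\
$8$&$8$&$[14,\ 14.38]$&$[29,\ 50]$\\
$16$&$16$&$[30,\ 30.48]$&$[169,\ 226]$
\end{tabular}
\caption{Growth rates of nearly orthogonal classes.}\label{tab}
\end{table}

No condition on the factorization of $k$ is needed if $\gamma$ is allowed to depend on $k$. Theorem~\ref{thm:large} shows that, for fixed $j$ and $k\to\infty$, we have $b_{k,j}(\gamma)=(j+o(1))k$ throughout the range $k^{-6/5}\le\gamma\le1/(k\log^3k)$.

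Two earlier arguments give points of comparison. The projection argument of \cite{GKM} can be run with the Sauer lemma for the Natarajan dimension \cite{HL}, but the resulting base is at least $\binom k2$. When $\gamma=0$, the second moment computation behind the leftover hash lemma \cite{ILL}, followed by a union bound over $j^d$ patterns, gives the base $jk$. Our upper bound goes below $jk$ and tolerates a correlation that does not shrink with $d$. Our constructions show that most of the factor $j$ lost in the union bound is necessary. This contrasts with random linear maps, which hit every pattern with very little loss \cite{ADMPT,DD}. For related work, see \cite{HWS} on binary codes of given distance and VC-dimension, and \cite{HMMS} on $k$-ary Sauer lemmas without a distance assumption.

We do not close the gap in (\ref{eq:main}). If $k$ is a prime or is not a prime power, our only lower bound on $b_{k,2}$ is $k$. The classes behind (\ref{eq:main}) have correlations exponentially small in $d$, and we do not know whether they can be made exactly orthogonal.

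\section{Definitions and notation}

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. Members of $F\subseteq[k]^n$ are regarded as functions on $[n]$, and $F|_I$ is the projection of $F$ onto $I$. Throughout, $N=|F|$.

A \emph{template} is a list $\cA=(A_1,\dots,A_j)$ of $j\ge2$ disjoint nonempty subsets of $[k]$ with $A_1=\{1\}$. We say that $F$ \emph{$\cA$-shatters} $I\subseteq[n]$ if there are permutations $\pi_x$ of $[k]$, for $x\in I$, with the following property: for each $y\in[j]^I$, some $f\in F$ satisfies $\pi_x(f(x))\in A_{y_x}$ for all $x\in I$. The \emph{$\cA$-dimension} is the largest size of such a set $I$. The template $(\{1\},\dots,\{j\})$ gives $d_j$, and the template $(\{1\},\{2,\dots,k\})$ gives the graph dimension $d_G$.

If $x\in[n]$ and a permutation $\pi$ of $[k]$ are uniform and independent, then every $\phi:[k]\to\mathbb R$ satisfies
\begin{equation}\label{eq:cov}
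\operatorname{Cov}\bigl(\phi(\pi f(x)),\phi(\pi g(x))\bigr)=\operatorname{Var}(\phi)\,\ip fg ,
\end{equation}
where the variance is taken over a uniform symbol. Indeed, given $x$, the covariance is $\operatorname{Var}(\phi)$ if $f(x)=g(x)$ and $-\operatorname{Var}(\phi)/(k-1)$ otherwise.

\section{Upper estimates}

\subsection{Preliminaries: an expansion and the constant $\kappa$}\label{sec:prelim}

Fix a template $\cA$ and a $\gamma$-orthogonal class $F$. Let $\omega_i=(x_i,\pi_i)$, $i=1,2,\dots$, be independent uniform pairs as in (\ref{eq:cov}). For $l\in[j]$, a finite index set $U$, and a pattern $y$ with entries in $[j]$, put
\[
\xi_{i,l}(f)=\frac{k}{|A_l|}\one\{\pi_if(x_i)\in A_l\}-1,
\qquad
\Theta_U(y)=\frac1N\sum_{f\in F}\prod_{i\in U}\xi_{i,y_i}(f).
\]
The $\xi_{i,l}(f)$ have mean zero and variance at most $k-1$. Hence, for fixed $y$, the random variables $\Theta_U(y)$ are mutually orthogonal, with $\Theta_\emptyset=1$. They are the terms in the Hoeffding decomposition of the normalized number of functions that realize $y$. By (\ref{eq:cov}), every $c\in\mathbb R^F$ and nonempty $U$ satisfy
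\begin{equation}\label{eq:second}
\E\Bigl(\sum_fc_f\prod_{i\in U}\xi_{i,y_i}(f)\Bigr)^2
\le(k-1)^{|U|}\bigl(\|c\|_2^2+\gamma^{|U|}\|c\|_1^2\bigr).
\end{equation}

The template enters our bound through one number. Call $\kappa$ \emph{admissible} for $\cA$ if, for all vectors $v_1,\dots,v_k$ with sum zero in any normed space,
\begin{equation}\label{eq:kappa}
\E_\pi\max_{l\in[j]}\Bigl\|\frac1{|A_l|}\sum_{a\in\pi^{-1}A_l}v_a\Bigr\|^2\le\frac\kappa k\sum_{a\in[k]}\|v_a\|^2 .
\end{equation}
Since $A_1$ is a singleton, an admissible $\kappa$ is at least $1$.

\begin{lemma}\label{lem:max}
If $\kappa$ is admissible and $|U|=u\ge1$, then
\[
\E\max_y\Theta_U(y)^2\le\bigl(\kappa(k-1)\bigr)^u\bigl(N^{-1}+\gamma^u\bigr).
\]
\end{lemma}

\begin{proof}
Take $U=[u]$ and fix the $x_i$. For $a\in[k]^u$ put
\[
\theta(a)=\frac1N\sum_f\prod_{i=1}^u\bigl(k\one\{f(x_i)=a_i\}-1\bigr).
\]
This array sums to zero in each variable, and $\Theta_U(y)$ is its average over $\prod_i\pi_i^{-1}A_{y_i}$. For any array that sums to zero in each variable, these averages satisfy
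\[
\E_{\pi_1,\dots,\pi_u}\max_y\Theta_U(y)^2\le\kappa^uk^{-u}\sum_a\theta(a)^2 .
\]
To see this, fix $\pi_2,\dots,\pi_u$ and let $v_{a_1}\in\ell_\infty([j]^{u-1})$ list the averages of the slice $\theta(a_1,\cdot)$. Apply (\ref{eq:kappa}) to these vectors, and then apply induction on $u$ to each slice. Finally, the mean of $k^{-u}\sum_a\theta(a)^2$ over the $x_i$ equals $N^{-2}\sum_{f,g}((k-1)\ip fg)^u$.
\end{proof}

When $\gamma$ is a constant, the terms $\Theta_U$ with $|U|$ small are not negligible. The next lemma gets around them by sampling about $j$ times more coordinates than we hope to shatter.

\begin{lemma}\label{lem:extend}
Let $0<\eta\le1/2$ and $d\ge2/\eta$, and suppose that $F$ has $\cA$-dimension at most $d$. For an integer $0\le D\le\eta d$, put
\[
r=j\lceil(1+\eta)d\rceil,\quad s=\lceil(1+3\eta)d\rceil,\quad
\Gamma=1+\sum_{u=1}^D\binom ru(k-1)^u(N^{-1}+\gamma^u).
\]
For $S\subseteq[r]$, let $Q_S(y)$ be the sum of $\Theta_U(y)$ over all $U\subseteq[r]$ with $|U|>D$ and $|U\setminus S|\le D$. Then some fixed $S$ with $|S|+D\le s$ satisfies
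\begin{equation}\label{eq:key}
\Pb\Bigl(\max_{y\in[j]^r}|Q_S(y)|\ge\tfrac12\Bigr)\ge\frac1{4\Gamma}-2e^{-\eta^2d/(4j)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $P(y)$ be the sum of $\Theta_U(y)$ over $U\subseteq[r]$ with $|U|\le D$, and let $Y=\{y\in[j]^r:P(y)\ge1/2\}$. For each $y$ we have $\E P(y)=1$, and $\E P(y)^2\le\Gamma$ by (\ref{eq:second}). Since $\E[P(y)\one\{y\in Y\}]\ge1/2$, the Cauchy--Schwarz inequality gives $\Pb(y\in Y)\ge1/(4\Gamma)$.

Independently of the $\omega_i$, let $S$ contain each element of $[r]$ independently with probability $1/j$. By Lemma~\ref{lem:pajor}, $Y|_S=[j]^S$ with probability at least $1/(4\Gamma)$. By Hoeffding's inequality, $d<|S|\le(1+2\eta)d$ except with probability $2e^{-\eta^2d/(4j)}$. Suppose that both events occur.

There is a pattern on $S$ for which $\prod_{i\in S}(1+\xi_{i,y_i}(f))=0$ for every $f\in F$. If the $x_i$, $i\in S$, are distinct, this follows from the bound on the dimension. If $x_i=x_{i'}$ with $i\ne i'$, it follows because the singleton $\pi_i^{-1}A_1$ misses one of $\pi_{i'}^{-1}A_1$ and $\pi_{i'}^{-1}A_2$. Extend this pattern to some $y\in Y$. Then
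\[
P(y)+Q_S(y)=\sum_{\substack{V\subseteq[r]\setminus S\\|V|\le D}}\frac1N\sum_f\prod_{i\in S}(1+\xi_{i,y_i}(f))\prod_{i\in V}\xi_{i,y_i}(f)=0,
\]
so $Q_S(y)\le-1/2$. Averaging over $S$ gives the claim.
\end{proof}

\subsection{Main upper bound}

\begin{theorem}\label{thm:upper}
Let $\kappa$ be admissible for $\cA$, and put $b=1+(k-1)\kappa$. For every $\eps>0$ there are $\gamma>0$ and $d_0$ such that, for all $d\ge d_0$ and all $n$, every $\gamma$-orthogonal $F\subseteq[k]^n$ of $\cA$-dimension at most $d$ has $|F|\le(b+\eps)^d$.
\end{theorem}

\begin{proof}
Let $\eta\le1/2$ be the reciprocal of an integer, and take $r$ and $s$ as in Lemma~\ref{lem:extend}. Put $D=\lfloor\delta s\rfloor$ and $B=\sum_{u\le D}\binom ru$. Choose $\delta>0$ small enough for Lemma~\ref{lem:high}, and so small that
\[
D\le\eta d\qquad\text{and}\qquad k^DB\le2^{\eta^2d/(8j)}
\]
for large $d$. Let $\gamma$ be given by Lemma~\ref{lem:high}, and suppose that $N\ge(2^{20\eta}b)^s$.

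Take the set $S$ from Lemma~\ref{lem:extend}, and group the terms of $Q_S$ according to $V=U\setminus S$. There are at most $B$ groups. By Lemma~\ref{lem:high}, each group has absolute value at most $2^{-\eta s}$ for all $y$ at once, except with probability $2^{-\eta s}$. Since $B2^{-\eta s}\le2^{-\eta d/2}<1/2$, the left side of (\ref{eq:key}) is at most $2^{-\eta d/2}$. Since $\Gamma\le2k^DB$, the right side is at least $2^{-\eta^2d/(8j)}/16$ for large $d$. This is a contradiction when $d$ is large.

Hence $N<(2^{20\eta}b)^{\lceil(1+3\eta)d\rceil}$, and it remains to take $\eta$ small.
\end{proof}

\begin{corollary}\label{cor:upper}
For all $2\le j\le k$,
\[
b_{k,G}\le k,\qquad b_{k,j}\le1+j(k-1),\qquad b_{k,k}\le1+(k-1)^2 .
\]
Moreover $b_{k,2}\le2k-1-2\lambda$, where $\lambda$ is the solution in $(0,1)$ of $\sum_{i=1}^{k-1}1/(i-\lambda)=1/\lambda$.
\end{corollary}

\noindent{\bf Remark:} For $k=4$ we have $\lambda=(3-\sqrt5)/2$, which gives $b_{4,2}\le4+\sqrt5$.

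\begin{proof}
For the graph template, the two averages in (\ref{eq:kappa}) are $v_a$ and $-v_a/(k-1)$ with $a$ uniform, so $\kappa=1$ is admissible. For $j$ singletons, bounding the maximum by the sum shows that $\kappa=j$ is admissible.

For the other two claims, let $r_0\ge\dots\ge r_{k-1}$ be the norms of the $v_a$. Since the vectors sum to zero, $r_0\le\sum_{i\ge1}r_i$. Hence $r_0^2\le(k-1)\sum_{i\ge1}r_i^2$, that is, $r_0^2\le\frac{k-1}k\sum_{i\ge0}r_i^2$. So $\kappa=k-1$ is admissible for $j=k$.

The weighted Cauchy--Schwarz inequality gives $r_0^2\le\lambda^{-1}\sum_{i\ge1}(i-\lambda)r_i^2$, that is, $\sum_iir_i^2\ge\lambda\sum_ir_i^2$. For $j=2$ the left side of (\ref{eq:kappa}) is therefore
\[
\sum_{i=0}^{k-1}\frac{2(k-1-i)}{k(k-1)}\,r_i^2\le\frac{2(k-1-\lambda)}{k-1}\cdot\frac1k\sum_ir_i^2 .\qedhere
\]
\end{proof}

\section{Lower bounds}

In the first two constructions the $n$ coordinates are drawn independently, and at each of them any two given functions agree with probability $1/k$. By Hoeffding's inequality, $N$ such functions have all pairwise correlations at most $n^{-1/3}$ in absolute value, except with probability
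\begin{equation}\label{eq:hoeff}
N^2\exp(-n^{1/3}/2).
\end{equation}
In that case they are distinct. We begin with random codes.

\begin{theorem}\label{thm:graph}
For all $2\le j\le k$ we have $b_{k,j}\ge b_{k,G}=k$.
\end{theorem}

\begin{proof}
Let $n=d^4$, and draw $N=\lfloor k^{d-2}/(2n)\rfloor$ uniform vectors from $[k]^n$. Suppose that $d$ coordinates are graph-shattered, with distinguished symbols $a_1,\dots,a_d$. Then there are $d$ distinct vectors, the $i$th of which agrees with $(a_1,\dots,a_d)$ everywhere except in place $i$. The probability that this happens for some coordinates and symbols is at most $(nk)^d(Nk^{1-d})^d\le2^{-d}$. Together with (\ref{eq:hoeff}), this gives $b_{k,G}\ge k$. The rest follows from Corollary~\ref{cor:upper} and $d_j\le d_G$.
\end{proof}

To beat random codes, we take each coordinate to be a ratio of affine maps whose denominator has trace one. As in a linear code, each symbol then imposes linear equations. Here, however, different symbols impose nearly disjoint sets of equations, so there are many more chances for a linear dependency. The underlying partition of an affine space is a known one, obtained from a spread; see \cite[Section 5.1]{BFIK}.

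\begin{theorem}\label{thm:ratio}
Let $k$ be a power of the prime $p$, let $2\le j\le k$, and suppose that
\[
c=1+j(k-1)-(p-1)\binom j2>1 .
\]
For every $\eps\in(0,c-1)$ there is $\beta>0$ such that, for all large $d$, some $2^{-\beta d}$-orthogonal class $F$ over $[k]$ has $d_j(F)<d$ and $|F|\ge(c-\eps)^d$. In particular $b_{k,j}\ge c$, and $b_{k,2}\ge2k-p$.
\end{theorem}

\begin{proof}
Identify the alphabet with $\FF_k$, and let $\Tr:\FF_k\to\FF_p$ be the trace. The set $\Omega=\{(z,w)\in\FF_k^2:\Tr z=1\}$ is an affine space over $\FF_p$, with direction space $\Omega_0=\{(z,w):\Tr z=0\}$. Give the point $(z,w)\in\Omega$ the \emph{symbol} $w/z$. A uniform point has a uniform symbol.

For $a,t\in\FF_k$, the function
\[
g_{a,t}(z,w)=\Tr\bigl(t(w-az)\bigr)
\]
vanishes at all points with symbol $a$. Let $\varphi_{a,t}\in\Omega_0^*$ be its linear part, and let $H_a=\{\varphi_{a,t}:t\in\FF_k\}$, a subspace with $k$ elements. For $a\ne a'$, we have $\varphi_{a,t}=\varphi_{a',t'}$ exactly when $t=t'$ and $t(a'-a)\in\FF_p$. Thus $|H_a\cap H_{a'}|=p$, and the union of any $j$ of the $H_a$ has at least $c$ elements.

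Take $\alpha$ and $m$ from Lemma~\ref{lem:relation}, applied to $X=\Omega_0^*$, and put $n=\lfloor2^{\alpha d/2}\rfloor$. Draw independent uniform $\FF_p$-affine maps $\Phi_x:\FF_p^m\to\Omega$ for $x\in[n]$. For $v\in\FF_p^m$, let $f_v(x)$ be the symbol of $\Phi_x(v)$, and let $F=\{f_v\}$. If $v\ne v'$, then $\Phi_x(v)$ and $\Phi_x(v')$ are independent and uniform. By (\ref{eq:hoeff}), with probability tending to one, $F$ is $n^{-1/3}$-orthogonal and has $p^m\ge(c-\eps)^d$ members.

Fix $d$ coordinates, which we call $1,\dots,d$, and sets $Y_1,\dots,Y_d\subseteq\FF_k$ of size $j$. Choose distinct $a_i,a_i'\in Y_i$, and put
\[
C_i=\bigcup_{a\in Y_i}H_a,\qquad\varphi_i^\circ=\varphi_{a_i,\,1/(a_i'-a_i)} .
\]
The transposes $L_i:\Omega_0^*\to(\FF_p^m)^*$ of the linear parts of the $\Phi_i$ are independent uniform linear maps. By Lemma~\ref{lem:relation}, except with probability $2^{-\alpha d^2}$, there are $y_i\in Y_i$ and $t_i\in\FF_k$ with $\sum_iL_i\varphi_{y_i,t_i}=0$, such that for some index $l$
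\[
y_l=a_l,\qquad t_l=\sigma/(a_l'-a_l),\qquad\sigma\in\FF_p\setminus\{0\}.
\]
The function $v\mapsto\sum_ig_{y_i,t_i}(\Phi_i(v))$ has zero linear part, so it is constant. It equals $0$ if $f_v$ shows the pattern $y$. It equals $\sigma$ if $f_v$ shows the pattern obtained from $y$ by replacing $y_l$ with $a_l'$, because $g_{a_l,t_l}(z,a_l'z)=\sigma\Tr z=\sigma$ on $\Omega$. So one of these two members of $\prod_iY_i$ is missing from the projection of $F$.

There are at most $n^d2^{kd}=o(2^{\alpha d^2})$ choices of the coordinates and the sets $Y_i$. Hence $d_j(F)<d$ with probability tending to one.
\end{proof}

For the Steele dimension there is a direct construction, and it is exactly orthogonal.

\begin{theorem}\label{thm:steele}
If $q\le k-2$ is a prime power, then $M_{k,k}(0,d)\ge q^{2d}$ for every $d\ge1$.
\end{theorem}

\begin{proof}
Number the one-dimensional $\FF_q$-subspaces of $\FF_{q^2}$, which we call lines, from $1$ to $q+1$. Assign a random symbol to $z\in\FF_{q^2}$ as follows. If $z\ne0$, then with probability $q^2/(k(q-1))\le1$ use the number of the line through $z$. In all other cases use a uniform symbol from $\{q+2,\dots,k\}$. If $z$ is uniform, the symbol is uniform on $[k]$.

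The members of $F$ are indexed by $v\in\FF_{q^2}^d$. To generate a coordinate, draw a uniform affine function $\ell:\FF_{q^2}^d\to\FF_{q^2}$, and assign a symbol to $\ell(v)$ independently for each $v$. These symbols are uniform and pairwise independent. There are finitely many outcomes, all with rational probabilities. Listing them with proportional multiplicities gives a $0$-orthogonal class of size $q^{2d}$.

The affine functions of any $d+1$ coordinates satisfy an identity $\sum_it_i\ell_i\equiv t_0$, in which some $t_i$ with $i\ge1$ is nonzero. Whenever $t_i\ne0$, a suitable symbol at the $i$th coordinate forces $t_i\ell_i(v)$ to be a nonzero point of any line we choose. If $t_0\ne0$, force all these terms into a line that does not contain $t_0$. If $t_0=0$, force one term into one line and all the others into a different line. In both cases the resulting pattern cannot occur.
\end{proof}

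\section{Extension to all large alphabets}

\begin{theorem}\label{thm:large}
Fix $j\ge2$. As $k\to\infty$, we have $b_{k,j}(\gamma)=(j+o(1))k$ uniformly for $k^{-6/5}\le\gamma\le1/(k\log^3k)$.
\end{theorem}

\begin{proof}
For large $x$, the interval $[x-x^{0.525},x]$ contains a prime \cite{BHP}. So there is a prime $p$ with $0\le k-p^2=O(k^{0.77})$. Regard the classes of Theorem~\ref{thm:ratio} over $p^2$ letters as classes over $[k]$. Their dimension is unchanged. As $d\to\infty$, their correlations tend to $\frac k{k-1}(p^{-2}-k^{-1})=O(k^{-1.23})$. Hence $b_{k,j}(k^{-6/5})\ge jp^2-O(p)=(j-o(1))k$.

For the upper bound we may take $\gamma=1/(k\log^3k)$. Fix $\eps\in(0,1)$, let $k$ be large, and let $d$ be large in terms of $k$. Put $g=(k-1)\gamma$ and $\eta=(\log k)^{-5/4}$, so that $g=o(\eta^2)$. Apply Lemma~\ref{lem:extend} with $D=\lfloor\eta d\rfloor$, and suppose that $N\ge(2^\eps jk)^s$. We have $r\le2jd$ and $B:=\sum_{u\le D}\binom ru\le2^{\eps d/8}$. Thus
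\[
\Gamma\le(1+g)^r+Bk^D/N\le2e^{2jgd},
\]
and the right side of (\ref{eq:key}) is at least $e^{-2jgd}/16$.

Write $Q_S=Q'+Q''$, where $Q'$ collects the terms with $|U|\le d/2$. We use Lemma~\ref{lem:max} with $\kappa=j$, and the bound $\binom ru\le(2ej/\eta)^u$ for $u>D$. They give
\[
\E\max_y|Q'(y)|\le\sum_{u>D}\Bigl(\frac{2ej\sqrt{jg}}{\eta}\Bigr)^u+2^r(jk)^{d/4}N^{-1/2}\le2^{-\eta d}.
\]
Group the terms of $Q''$ according to $V=U\setminus S$. There are at most $B$ groups, and each depends on at most $s$ entries of $y$. For fixed $y$, orthogonality and (\ref{eq:second}) bound the second moment of a group by $k^s/N+2^sg^{d/2}$. By Chebyshev's inequality,
\[
\Pb\bigl(\max_y|Q''(y)|\ge\tfrac14\bigr)\le16B^3j^s\bigl(k^s/N+2^sg^{d/2}\bigr)\le2^{-\eps d/2}.
\]
The left side of (\ref{eq:key}) is thus at most $4\cdot2^{-\eta d}+2^{-\eps d/2}$, which is a contradiction. Hence $b_{k,j}(\gamma)\le(2^\eps jk)^{1+3\eta}=(1+o(1))2^\eps jk$, and $\eps$ was arbitrary.
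\end{proof}

\section{Technical Lemmata}

The first lemma is a probabilistic form of a known strengthening of the Karpovsky--Milman inequality \cite{KM,A}. We include the usual induction, which for $j=2$ is that of Pajor \cite{P}.

\begin{lemma}\label{lem:pajor}
Let $Y\subseteq[j]^r$, and let $S$ contain each element of $[r]$ independently with probability $1/j$. Then $\Pb(Y|_S=[j]^S)\ge|Y|/j^r$.
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. Otherwise, split $Y$ into slices $Y_1,\dots,Y_j\subseteq[j]^{r-1}$ according to the last coordinate. Let $E_l$ be the event that $Y_l$ projects onto $[j]^{S\setminus\{r\}}$. The probability in question is at least
\[
\frac{j-1}j\,\Pb\Bigl(\bigcup_lE_l\Bigr)+\frac1j\,\Pb\Bigl(\bigcap_lE_l\Bigr)\ge\frac1j\sum_l\Pb(E_l),
\]
and induction on $r$ finishes the proof.
\end{proof}

The next two lemmas use the notation of Section~\ref{sec:prelim}.

\begin{lemma}\label{lem:load}
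Given $k$, $\eta>0$ and $K>1$, the following holds for all sufficiently small $\gamma>0$. Let $F$ be $\gamma$-orthogonal with $N\ge k^s/\gamma$. Let $m\le s$, and let $\phi_1,\dots,\phi_m:[k]\to[0,k]$ have mean at most $1$. Then
\[
\Pb\Bigl(\sum_f\prod_{i=1}^m\phi_i(\pi_if(x_i))>2^{\eta s}N\Bigr)\le K^{-s}.
\]
\end{lemma}

\begin{proof}
Let $w_i(f)$ be the product of the first $i$ factors, so that $w_i(f)\le k^s\le\gamma N$. Put $Z_i=\max(N,\|w_i\|_1)$. We always have $Z_{i+1}\le kZ_i$. Given $\omega_1,\dots,\omega_i$, the sum $\|w_{i+1}\|_1$ has mean at most $Z_i$. By (\ref{eq:cov}), its variance is at most
\[
k\bigl(\|w_i\|_2^2+\gamma\|w_i\|_1^2\bigr)\le2k\gamma Z_i^2 .
\]
So $Z_{i+1}>2^{\eta/2}Z_i$ has conditional probability at most $\zeta=2k\gamma/(2^{\eta/2}-1)^2$. If $Z_m>2^{\eta s}N$, this happens in at least $\eta s/(2\log k)$ steps. The probability of that is at most $2^s\zeta^{\eta s/(2\log k)}$, which is at most $K^{-s}$ for small $\gamma$.
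\end{proof}

Lemma~\ref{lem:max} controls the terms $\Theta_U$ one at a time. We now show that their sum costs almost nothing more. The idea is to add them up block by block, and to use Sauer's lemma to show that only a few summands in each block are significant.

\begin{lemma}\label{lem:high}
Let $\kappa$ be admissible, let $b=1+(k-1)\kappa$, and let $\eta=1/h$ for an integer $h\ge2$. For every sufficiently small $\delta>0$ there is $\gamma>0$ such that the following holds for all large $s$. Put $D=\lfloor\delta s\rfloor$, and for disjoint index sets $T,U$ put
\[
W_y(T,U)=\sum_{T'\subseteq T,\ |T'|+|U|>D}\Theta_{T'\cup U}(y).
\]
If $F$ is $\gamma$-orthogonal with $N\ge(2^{20\eta}b)^s$, and $S,V$ are disjoint with $|S|+|V|\le s$, then
\[
\Pb\bigl(\max_y|W_y(S,V)|>2^{-\eta s}\bigr)\le2^{-\eta s}.
\]
\end{lemma}

\begin{proof}
Put $t=\lceil h\log(4j)\rceil$ and $\Lambda=\sum_{u<t(D+1)}\binom su$. Take $\delta$ so small that $(\Lambda+1)^h\le2^{\eta s}$ for large $s$. Take $\gamma$ small enough for Lemma~\ref{lem:load} with $K=6j$, and so small that $\gamma^\delta\le2^{-20\eta}/\max(b,k^2)$. Since $b\ge k$, we have $N\ge k^s/\gamma$ for large $s$. All index sets below are subsets of $S\cup V$, and $y$ ranges over $[j]^{S\cup V}$.

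We first discard two bad events. Put $\tau=2^{-2\eta s}$. By Lemma~\ref{lem:max} and Markov's inequality,
\begin{equation}\label{eq:single}
|\Theta_U(y)|\le\tau\quad\text{for all $y$ and all $U$ with $|U|>D$},
\end{equation}
except with probability $\tau^{-2}b^s(N^{-1}+\gamma^{\delta s})\le2\cdot2^{-16\eta s}$.

Next, for each $y$ and each pair of disjoint sets $T,U$, consider the vector
\[
c_f=\frac1N\prod_{i\in T}(1+\xi_{i,y_i}(f))\prod_{i\in U}\xi_{i,y_i}(f).
\]
As functions of the symbol, $(1+\xi_{i,l})^2/k$ and $\xi_{i,l}^2/k$ take values in $[0,k]$ and have mean at most $1$. There are at most $(3j)^s$ triples $(y,T,U)$. So by Lemma~\ref{lem:load}, except with probability $2^{-s}$, all these vectors satisfy
\begin{equation}\label{eq:norms}
\|c\|_2^2\le2^{\eta s}k^{|T|+|U|}/N .
\end{equation}
They always satisfy $\|c\|_1\le k^{|T|+|U|}$.

Split $S$ into blocks $S_1,\dots,S_h$ of size at most $\eta s+1$, and write $T_i=S_1\cup\dots\cup S_i$. Given $i\in[h]$, a pattern $y$, and a set $U$ disjoint from $T_i$, call $R\subseteq S_i$ \emph{heavy} if
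\[
|W_y(T_{i-1},U\cup R)|>2^{-4\eta s}.
\]
Suppose that the family of heavy sets shatters a set $I\subseteq S_i$ of size $t(D+1)$. Split $I$ into parts $I_1,\dots,I_t$ of size $D+1$. Then there are heavy sets $R_1,\dots,R_t$ with $R_l\cap I=I_l$.

We bound the probability of this for fixed $i,y,U,(I_l),(R_l)$. Since $|R_l|>D$, the size restriction in the definition of $W$ is vacuous. Hence
\[
W_y(T_{i-1},U\cup R_l)=\sum_fc^l_f\prod_{i'\in I_l}\xi_{i',y_{i'}}(f),
\]
where $c^l$ is the vector of the triple $(y,T_{i-1},U\cup(R_l\setminus I))$. Condition on all $\omega_{i'}$ with $i'\notin I$. This fixes $c^1,\dots,c^t$ and makes the $t$ sums independent. If the $c^l$ satisfy (\ref{eq:norms}), then by (\ref{eq:second}) each sum has second moment at most
\[
2^{\eta s}k^s/N+k^{2s}\gamma^{\delta s}\le2\cdot2^{-19\eta s}.
\]
So all the $R_l$ are heavy with conditional probability at most $(2\cdot2^{-11\eta s})^t$.

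There are at most $h(2j)^s$ choices of $(i,y,U)$, and at most $3^{\eta s+1}\le3\cdot2^{2\eta s}$ choices of each pair $I_l\subseteq R_l$. The probability that (\ref{eq:norms}) holds throughout and some family of heavy sets shatters $t(D+1)$ points is therefore at most
\[
h(2j)^s(6\cdot2^{-9\eta s})^t\le2^{-s}.
\]
Discard this event as well. By Sauer's lemma \cite{Sa}, every family of heavy sets now has at most $\Lambda$ members.

Let $m_i$ be the maximum of $|W_y(T_i,U)|$ over all $y$ and all $U$ disjoint from $T_i$. By (\ref{eq:single}), $m_0\le\tau$. The identity
\[
W_y(T_i,U)=\sum_{R\subseteq S_i}W_y(T_{i-1},U\cup R)
\]
gives $m_i\le\Lambda m_{i-1}+2^{\eta s+1}2^{-4\eta s}\le\Lambda m_{i-1}+\tau$. Hence $m_h\le(\Lambda+1)^h\tau\le2^{-\eta s}$. The discarded events have total probability at most $2\cdot2^{-16\eta s}+2\cdot2^{-s}\le2^{-\eta s}$.
\end{proof}

The last lemma supplies the linear dependency used in Theorem~\ref{thm:ratio}. Its failure probability must be small enough to survive a union bound over all sets of $d$ coordinates. The middle of the proof is a Fourier argument in the spirit of Bogolyubov's lemma.

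\begin{lemma}\label{lem:relation}
Let $p$ be prime, let $X$ be a finite vector space over $\FF_p$, and let $0<\eps<c-1$. There is $\alpha>0$ such that, for every large $d$, some $m$ with $(c-\eps)^d\le p^m\le c^d$ has the following property.

Let $C_1,\dots,C_d\subseteq X$ be closed under scalar multiplication, with $|C_i|\ge c$, and let $0\ne\varphi_i^\circ\in C_i$. Let $L_1,\dots,L_d$ be independent uniform linear maps from $X$ to $G=\FF_p^m$. Then, except with probability $2^{-\alpha d^2}$, there are $\varphi_i\in C_i$ with $\sum_iL_i\varphi_i=0$, such that some $\varphi_l$ is a nonzero multiple of $\varphi_l^\circ$.
\end{lemma}

\begin{proof}
Let $\eta>0$ be small, put $s=\lfloor\eta d\rfloor$, and let $m$ be the largest integer with $p^m\le(c/(1+\eta))^{d-3s}$. For small $\eta$ and large $d$, this $m$ lies in the required range. Put $h=\lfloor\eta'd\rfloor$, where $\eta'>0$ is so small that
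\begin{equation}\label{eq:ball}
\sum_{i\le h}\binom di|X|^i\le p^{s/8}
\end{equation}
for large $d$. In particular $h\le s/8$. We expose the maps in three batches, of sizes $d-2s$, $s$ and $s$.

\emph{The first batch.} Let $\mu_i$ be the law of $\sum_{l\le i}L_l\varphi_l$, where the $\varphi_l\in C_l$ are independent and uniform. Put $Z_i=p^m\sum_v\mu_i(v)^2$. Then $Z_0=p^m$, and $Z_i\le Z_{i-1}$ because convolution with a probability measure does not increase the $\ell_2$ norm. Split the collision probability of $\mu_i$ according to whether the two samples of $\varphi_i$ coincide. This gives $Z_i=Z_{i-1}/|C_i|+\Delta_i$ with $\Delta_i\ge0$. Since $L_i$ sends each nonzero vector to a uniform one, $\Delta_i$ has conditional mean at most $1$.

Call step $i$ bad if $\Delta_i>\eta p^{s/4}/c$. More than $s$ steps are bad with probability at most $2^d(c\,p^{-s/4}/\eta)^s$. A step that is not bad and has $Z_{i-1}>p^{s/4}$ gives $Z_i\le(1+\eta)Z_{i-1}/c$. By the choice of $m$, after $d-3s$ such steps we would have $Z_i\le1$. So if at most $s$ steps are bad, then $Z_{d-2s}\le p^{s/4}$. Assume this, and put $\mu=\mu_{d-2s}$.

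We also note that every subspace $K\subseteq G$ of codimension less than $h$ satisfies
\begin{equation}\label{eq:muK}
\mu(K)\ge p^{-s/8}.
\end{equation}
Indeed, for any tuple $(\varphi_l)_{l\le d-2s}$, the image of $\sum_lL_l\varphi_l$ in $G/K$ is a linear combination of the images of fewer than $h$ of its terms. Rescaling those $\varphi_l$ moves the sum into $K$. Thus every tuple is within Hamming distance $h$ of one whose sum lies in $K$, and (\ref{eq:ball}) gives (\ref{eq:muK}).

\emph{The second batch.} The vectors $u_i=L_i\varphi_i^\circ$, $i>d-2s$, are independent and uniform in $G$. Let $J$ be the span of the first $s$ of them. For a character $\chi$ of $G$, put $\hat\mu(\chi)=\sum_v\mu(v)\overline{\chi(v)}$ and $w(\chi)=|\hat\mu(\chi)|^2$. By Parseval's identity, the total weight is $Z_{d-2s}\le p^{s/4}$.

Regard the characters as a vector space over $\FF_p$. Let $\Sigma$ be the sum of $w(\chi_1)\cdots w(\chi_h)$ over all linearly independent $h$-tuples in $J^\perp$. A given independent tuple lies in $J^\perp$ with probability $p^{-sh}$, so $\E\Sigma\le p^{-3sh/4}$. Except with probability $p^{-sh/4}$, we therefore have $\Sigma\le p^{-sh/2}$. In that case some subspace $R\subseteq J^\perp$ of dimension less than $h$ satisfies
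\[
\sum_{\chi\in J^\perp\setminus R}w(\chi)\le p^{-s/2},
\]
since otherwise summing over $\chi_h,\dots,\chi_1$ in turn would give $\Sigma>p^{-sh/2}$.

Put $K=R^\perp$. The two functions
\[
|J^\perp|\,\mu(v+J)=\sum_{\chi\in J^\perp}\hat\mu(\chi)\chi(v),
\qquad
|R|\,\mu(v+K)=\sum_{\chi\in R}\hat\mu(\chi)\chi(v)
\]
have mean square difference at most $p^{-s/2}$ on $G$. At a point of $K$ outside $\supp\mu+J$, the first vanishes and the second is at least $|R|p^{-s/8}$, by (\ref{eq:muK}). Since $|G|=|R||K|$, such points form at most a $p^{-s/4}$ fraction of $K$.

\emph{The third batch.} Condition on the images in $G/K$ of the last $s$ vectors $u_i$. The coefficient vectors $\sigma\in\FF_p^s$ with $\sum_i\sigma_iu_i\in K$ then form a fixed space of dimension at least $s-h\ge s/2$. As $\sigma$ runs over a basis of this space, the sums $\sum_i\sigma_iu_i$ are independent and uniform in $K$. So, except with probability $p^{-s^2/8}$, one of them lies in $\supp\mu+J$. Since $\sigma\ne0$ and each $C_i$ is closed under scalar multiplication, this is a relation of the required form.

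Each of the three exceptional probabilities is $2^{-\Omega(d^2)}$, with constants depending only on $X$, $c$ and $\eps$.
\end{proof}

\end{document}
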